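# A Sharp Threshold for the Convergence of a Three-Term Conjugate Gradient Method on the Maximum of Two Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate gradient method of Baluch, Salleh, Alhawarat, and Roslan has the denominator $-\eta g_{k-1}^Td_{k-1}+\mu|g_k^Td_{k-1}|$ and uses the weak Wolfe line search, so it can be run on a function with a kink. We determine when it succeeds on the maximum of two continuously differentiable functions with a bounded level set, in any dimension. If $\eta+\mu\le2$ and the method is restarted after cycles whose lengths tend to infinity, then for every infinite sequence of Wolfe steps all accumulation points of the restart iterates are stationary. If $\eta+\mu>2$, which includes every parameter pair originally proposed, there is a strongly convex function of two variables on which every run from an open set converges to a nonoptimal point, with or without restarts. We also obtain rates when $\eta+\mu<2$, the two pieces have Lipschitz gradients, and neither gradient vanishes on the kink. With suitable cycle lengths, the path of the iterates then meets an $\varepsilon$-stationary point within $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, and the error is $O(e^{-c\sqrt k})$ for strongly convex functions. For $\eta+\mu<2$ the restarts cannot be omitted.

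## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a common choice for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

when $n$ is large. With $g_k$ the gradient at $x_k$ and $y_{k-1}=g_k-g_{k-1}$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

The classical parameters of Hestenes and Stiefel [1], Fletcher and Reeves [2], and Polak, Ribière, and Polyak [3, 4] are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{3}$$

The step size $\alpha_k>0$ is often required to satisfy the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{4}$$

where $0<\rho<\sigma<1$.

Zhang, Zhou, and Li [5] added a third term to the PRP direction to make it a descent direction for any step size. Baluch et al. [6] combined this device with a denominator of Wei, Li, and Qi [7]. Their method, called BZAU, has two parameters $\eta\ge1$ and $\mu>\eta$. They recommend $(\eta,\mu)=(1,2)$ on numerical grounds, and their convergence statements for smooth functions are the same for all admissible pairs.

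The parameter $\mu$ matters most when a step ends with a large slope. This happens when a weak Wolfe step crosses the floor of a sharp valley. We therefore ask: *for which $\eta$ and $\mu$ can the method travel along such a valley?* We study

$$f=\max\{f_1,f_2\}, \tag{5}$$

where $f_1$ and $f_2$ are smooth, and call $\Sigma=\{f_1=f_2\}$ the *ridge*. The $\ell_1$ penalty function for one smooth constraint has this form.

Lewis and Overton [8] observed that BFGS with the line search (4) works well on nonsmooth functions. The closest analyses concern the piecewise linear model $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$. Asl and Overton showed that, for large $a$, the gradient method [9] and scaled memoryless BFGS [10] stall on its ridge. Xie and Wächter [11] showed that full BFGS succeeds on this model. Guo and Lewis [12] proved convergence of BFGS for certain other convex functions, and Xie [13] recently gave further results on BFGS, including a polyhedral example of failure.

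Methods designed for nonsmooth problems handle wider classes than (5). Examples are Wolfe's conjugate subgradient method [14] and the locally nearly linear method of Davis and Jiang [15]. Both compute short convex combinations of nearby gradients and restart that computation repeatedly. Our use of restarts is in the same spirit, but the directions and the line search remain those of a smooth CG method.

We show that the answer is decided by $\eta+\mu$, with threshold $2$. The positive result allows curved ridges, nonconvex pieces, any dimension, and arbitrary Wolfe steps. We know of no earlier result of this kind for a PRP-type method.

Section 2 explains where the threshold comes from, and Section 3 states the algorithm. Section 4 proves convergence and the iteration bounds. Section 5 gives the counterexamples.

## 2. Motivation and Formula

The direction of [6] is

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad \theta_k=\frac{g_k^Td_{k-1}}{D_k}, \tag{6}$$

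where $D_k=-\eta g_{k-1}^Td_{k-1}+\mu|g_k^Td_{k-1}|$. We allow all $\eta>0$ and $\mu\ge0$, and write

$$\nu=\eta+\mu.$$

The pair $(1,0)$ gives the direction of [5]. The last two terms of (6) cancel in the inner product with $g_k$, so

$$g_k^Td_k=-\|g_k\|^2,\qquad D_{k+1}=\eta\|g_k\|^2+\mu|g_{k+1}^Td_k|. \tag{7}$$

Thus (4) is equivalent to the two conditions

$$f(x_k)-f(x_{k+1})\ge\rho\alpha_k\|g_k\|^2, \tag{8}$$

$$y_k^Td_k\ge(1-\sigma)\|g_k\|^2. \tag{9}$$

For a heuristic picture, take $f(x)=|x^{(1)}|+hx^{(2)}$ with $h$ small. While the iterates zigzag across the ridge, the gradient alternates between $(1,h)$ and $(-1,h)$, and $\beta_k\approx2/\nu$. The component of $d_k$ along the ridge is $-t_kh$, where $t_{k+1}=1+\beta_{k+1}t_k$.

If $\nu>2$, this component stays of order $h$. If $\nu<2$, it grows geometrically and the direction turns into the valley. The same growth amplifies a component that points the wrong way, which is why restarts are needed.

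## 3. Algorithm 1

Let $0=k_1<k_2<\cdots$ be a finite or infinite sequence of restart indices. The $j$th *cycle* has length $k_{j+1}-k_j$. At $x_k$ we take $g_k=\nabla f_i(x_k)$ for any $i$ with $f_i(x_k)=f(x_k)$.

*Step 0.* Choose $x_0$, $\eta>0$, $\mu\ge0$, and $0<\rho<\sigma<1$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Put $d_k=-g_k$ if $k$ is a restart index. Otherwise use (6).

*Step 3.* Take any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (4).

*Step 4.* Increase $k$ by one and return to Step 1.

If $0$ is the only restart index, this is the iteration of [6]. A *run* is an infinite sequence generated by Algorithm 1.

As in [8], the line search may break down at an iterate lying exactly on the ridge. For real analytic pieces this can always be avoided. Suppose that $x_k\notin\Sigma$ and that $f$ is bounded below on the search ray. The ray meets $\Sigma$ at isolated points. The function $f(x_k+\alpha d_k)+\rho\alpha\|g_k\|^2$ decreases at first and later returns to its initial value. Before its first return it has a positive derivative at some point off $\Sigma$, and that point satisfies (4).

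## 4. Global Convergence on a Ridge

The Clarke subdifferential [16] of (5) is $\partial f(x)=\operatorname{conv}\{\nabla f_i(x):f_i(x)=f(x)\}$. Put $\omega(x)=\operatorname{dist}(0,\partial f(x))$. The point $x$ is *stationary* if $\omega(x)=0$ and *$\varepsilon$-stationary* if $\omega(x)<\varepsilon$.

*Assumptions.*

(A1) The function $f$ has the form (5) with $f_1,f_2\in C^1(\mathbb R^n)$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(A2) On $\operatorname{conv}\Omega$, both gradients $\nabla f_i$ are $L$-Lipschitz and have norm at most $G$.

(A3) On $\Sigma\cap\operatorname{conv}\Omega$, both gradients have norm at least $\gamma$, where $0<\gamma\le G$.

Only (A1) is needed for convergence. By compactness, (A3) just says that neither piece has a stationary point on that part of the ridge.

We first study the recursion when the two gradients are frozen.

**Lemma 1.** *Let $\nu\le2$, and let the segment $[p,q]$ avoid the origin. Let $(g_k)=(p,q,p,q,\dots)$, let $d_0=-g_0$, and define $d_k$ by (6). Then (9) fails for some $k$.*

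*Proof.* Suppose that (9) always holds. Then $p\ne q$. Multiplying all $g_k$ by a positive constant multiplies all $d_k$ by that constant, so we may assume $\|p-q\|=1$.

Let $b$ be the projection of the origin on the line through $p$ and $q$. Put $h=\|b\|$ and $n_k=g_k-g_{k+1}$. Then

$$g_k=w_kn_k+b,\qquad w_k+w_{k+1}=1,\qquad y_k=n_{k+1}=-n_k \tag{10}$$

for scalars $w_k$. Put $P=w_0w_1$ and $U_k=w_k-y_k^Td_k$, so that $U_0=0$. By (7),

$$g_{k+1}^Td_k=y_k^Td_k-\|g_k\|^2=P-U_k-h^2.$$

The inner product of $d_{k+1}$ with $y_{k+1}=-y_k$ gives $U_{k+1}=\beta_{k+1}(w_k-U_k)-\theta_{k+1}$. Since $g_{k+1}^Ty_k=w_{k+1}$, this is

$$U_{k+1}=\frac{h^2+w_kU_k}{D_{k+1}},\qquad D_{k+1}=\eta(w_k^2+h^2)+\mu|P-U_k-h^2|. \tag{11}$$

Condition (9) gives $w_k>U_k$. As $U_0=0$ and $U_1\ge0$, both $w_0$ and $w_1$ are positive. Hence $b\in[p,q]$, $h>0$, and

$$0\le U_k\le w_k-(1-\sigma)h^2\qquad\text{for all }k. \tag{12}$$

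Let $w\le\frac12\le w'$ be the two values of $w_k$. We claim that

$$U_k\le2P\le\tfrac12. \tag{13}$$

If $w_k=w$, then $U_k<w\le2P$. Suppose instead that $w_k=w'$ and $U_k>2P$. Then $|P-U_k|\le w'-P=w'^2$, and (11) gives

$$U_{k+1}\ge\frac{h^2+2ww'^2}{2(w'^2+h^2)}\ge w=w_{k+1}.$$

This contradicts (12) and proves (13).

Put $M_k=\eta w_k+\mu w_{k+1}$. Since $M_k+M_{k+1}=\nu$,

$$M_kM_{k+1}\le\nu^2/4\le1. \tag{14}$$

By (13) we have $|P-U_k|\le P$, and so $D_{k+1}\le w_kM_k+2h^2$. Using (11), (13), and $w_k\le1$, we obtain

$$M_kU_{k+1}\ge U_k+h^2(1-2U_{k+1})\ge U_k.$$

Now take any $k$ with $w_{k+1}=w$. By (12), $1-2U_{k+1}\ge2(1-\sigma)h^2$. Therefore

$$U_{k+2}\ge M_kM_{k+1}U_{k+2}\ge M_kU_{k+1}\ge U_k+2(1-\sigma)h^4.$$

Thus $(U_k)$ is unbounded, contrary to (13). □

Lemma 1 already covers the piecewise linear model of [9–11], without restarts. There (9) forces the gradients to alternate. So if $\nu\le2$ and the iterates are kept off the ridge, the method finds a ray on which $f$ is unbounded below after finitely many steps, for every $a>0$.

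We now prove convergence for nonlinear pieces.

**Theorem 2.** *Suppose that (A1) holds, that $\nu\le2$, and that there are infinitely many restarts with $k_{j+1}-k_j\to\infty$. For every run, each accumulation point of $(x_{k_j})$ is stationary. If $f$ is also convex, then $f(x_k)\to\min f$.*

*Proof.* Suppose that $x_{k_j}\to z$ along a subsequence and that $0\notin\partial f(z)$. By a diagonal argument we may assume that, for each fixed $i$, the piece used at $x_{k_j+i}$ is eventually independent of $j$. By (8), $\alpha_k\|g_k\|^2\to0$.

We show by induction on $i$ that

$$x_{k_j+i}\to z,\qquad g_{k_j+i}\to\hat g_i,\qquad d_{k_j+i}\to\hat d_i,$$

where $\hat g_i$ is the gradient at $z$ of a piece active at $z$. The first limit implies the second, and $\hat g_i\ne0$. The third follows from $d_{k_j}=-g_{k_j}$ when $i=0$. When $i\ge1$ it follows from (6), because the cycle is eventually longer than $i$ and the denominator has a limit of at least $\eta\|\hat g_{i-1}\|^2>0$. Finally $\alpha_{k_j+i}\to0$, which gives the first limit for $i+1$.

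The limits satisfy $\hat d_0=-\hat g_0$, (6), and (9). By (9), $\hat g_{i+1}\ne\hat g_i$. So $(\hat g_i)$ alternates between the endpoints of the segment $\partial f(z)$, which contradicts Lemma 1.

For the last statement, an accumulation point exists by (A1), it is a minimizer when $f$ is convex, and $f(x_k)$ is decreasing. □

To count iterations we need a version of Lemma 1 that tolerates errors proportional to the distance from the origin to $[p,q]$.

**Lemma 3.** *Let $\nu<2$ and $0<\gamma\le G$. There are $\kappa\in(0,\frac12]$ and $C_0$, depending only on $\eta,\mu,\sigma,\gamma,G$, with the following property. Let $\|p\|,\|q\|\in[\gamma,G]$ and $h=\operatorname{dist}(0,[p,q])>0$. Let $g_0,\dots,g_N$ lie within $\kappa h$ of $p,q,p,\dots$, respectively. Let $d_0=-g_0$, define $d_k$ by (6), and suppose that (9) holds for $k<N$. Then*

$$N\le C_0\log(2G/h),\qquad \|d_k\|\le C_0/h\quad(0\le k\le N). \tag{15}$$

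*Proof.* Since $h\le\min\{\|p\|,\|q\|\}$, we have $\gamma/2\le\|g_k\|\le2G$. The proof has three parts.

*Part 1. Bounds on the directions for small $h$.* Let $\delta\in(0,\frac12]$ be a small constant. Suppose that $h\le\delta\gamma$ and that the errors are at most $\delta h$. The point $b$ of $[p,q]$ nearest the origin is then interior, and its distance from each endpoint is at least $\gamma/2$. In particular $\gamma\le\|p-q\|\le2G$.

Rescale so that $\|p-q\|=1$, and keep the letter $h$ for $\|b\|$. Define $n_k,w_k,w,w',P,M_k$ from the exact sequence $p,q,p,\dots$ as in Lemma 1. Then $h\le\delta$ and $w\ge\gamma/(4G)$. The constants in $O(\cdot)$ below depend only on $\eta,\mu,\gamma,G$.

We have $g_{k+1}^Ty_k=w_{k+1}+O(\delta)$ and $D_{k+1}\ge\eta\|g_k\|^2$, so $0<\beta_{k+1}=O(1)$. Put

$$t_0=1,\qquad t_{k+1}=1+\beta_{k+1}t_k,\qquad Z_k=t_kh^2.$$

Let $\Pi$ be the orthogonal projection onto $n_0^\perp$, and write

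$$d_k=-v_kn_k-t_k(b+r_k),\qquad r_k\perp n_0.$$

Initially $\|r_0\|\le\delta h$. Whenever $\|r_k\|\le h/2$, identity (7) reads

$$\|g_k\|^2=(w_k+O(\delta))v_k+\Bigl(1+\frac{b^Tr_k}{h^2}+O(\delta)\Bigr)Z_k. \tag{16}$$

If also $k<N$, then

$$0<y_k^Td_k=(1+O(\delta))v_k+O(\delta)Z_k. \tag{17}$$

By (17), $v_k\ge-O(\delta)Z_k$. Inserting this in (16) gives first $Z_k=O(1)$ and then $v_k=O(1)$. Hence $g_{k+1}^Td_k=y_k^Td_k-\|g_k\|^2=O(1)$ and $\theta_{k+1}=O(1)$. Projecting (6) gives

$$t_{k+1}r_{k+1}=\beta_{k+1}t_kr_k+\bigl(\Pi g_{k+1}-b+\theta_{k+1}\Pi y_k\bigr).$$

Thus $r_{k+1}$ is a convex combination of $r_k$ and a vector of norm $O(\delta h)$, with a constant independent of $k$. For small $\delta$, induction gives

$$\|r_k\|=O(\delta h)\le h/2\qquad(0\le k\le N). \tag{18}$$

If $N\ge1$, then also $Z_N=h^2+\beta_NZ_{N-1}=O(1)$, and $v_N=O(1)$ by (16). So $\|d_k\|=O(1/h)$ for all $k\le N$.

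*Part 2. Growth for small $h$.* In this part put $U_k=Z_k/w_k$. For $k<N$, (16)–(18) give

$$y_k^Td_k=w_k-U_k+O(\delta),\qquad g_{k+1}^Td_k=P-U_k+O(\delta).$$

By (9), $U_k<w_k$ for $k<N$ when $\delta$ is small. Since $Z_{k+1}\ge\beta_{k+1}Z_k$,

$$U_{k+1}\ge(1-O(\delta))\frac{w_kU_k}{\eta w_k^2+\mu|P-U_k|}\qquad(k<N). \tag{19}$$

As before, $U_k\le2P$ for $k\le N-2$. Indeed, otherwise $w_k=w'$ and $|P-U_k|\le w'^2$. Then (19) gives $U_{k+1}\ge(1-O(\delta))2w/\nu>w$, a contradiction.

It follows that $U_{k+1}\ge(1-O(\delta))U_k/M_k$ for $k\le N-2$. By (14), after fixing $\delta$ small enough,

$$U_{k+2}\ge(1-O(\delta))\frac4{\nu^2}U_k\ge\frac2\nu U_k\qquad(k\le N-3).$$

Since $U_0\ge h^2$ and $U_k<1$ for $k<N$, we get $(2/\nu)^{\lfloor(N-1)/2\rfloor}h^2<1$. Undoing the scaling proves (15) for $h\le\delta\gamma$ and any $\kappa\le\delta$.

*Part 3. The case $h>\delta\gamma$.* We claim that $N$ is bounded by a constant once $\kappa$ is small enough. If not, then for each $j$ there is a configuration with $N\ge j$ and errors at most $G/j$. Embed these configurations by linear isometries in $\ell^2$, with $p$ and $q$ in one fixed plane.

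Along a subsequence, $p$ and $q$ converge to the ends of a segment at distance at least $\delta\gamma$ from the origin. Each $g_k$ converges, and hence so does each $d_k$. The limits satisfy (9) for every $k$, contrary to Lemma 1.

With $N$ bounded, the estimate

$$\|d_{k+1}\|\le\|g_{k+1}\|+\frac{2\|g_{k+1}\|\,\|y_k\|}{\eta\|g_k\|^2}\|d_k\|$$

bounds the directions by a constant. As $h\le G$, (15) follows. □

**Lemma 4.** *Suppose that (A1)–(A3) hold and that $\nu<2$. There are $c,C>0$, depending only on $\eta,\mu,\rho,\sigma,L,\gamma,G$, with the following property. If $\omega\ge\varepsilon>0$ on the segment traversed by the first step of a cycle, and the cycle has length $N\ge C\log(2G/\varepsilon)$, then the cycle decreases $f$ by at least $c\varepsilon^2$.*

*Proof.* Number the iterates of the cycle $x_0,\dots,x_N$ and put $s_k=x_{k+1}-x_k$. Take $C=2C_0$. Suppose that $f(x_0)-f(x_N)<c\varepsilon^2$, where $c$ is small.

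Since $d_0=-g_0$ and $\|g_0\|\ge\varepsilon$, (8) gives $\|s_0\|\le c\varepsilon/\rho$. If $g_0$ and $g_1$ came from the same piece, (9) would give $(1-\sigma)\varepsilon\le L\|s_0\|$, which is false for small $c$. So the piece changes, and $[x_0,x_1]$ contains a point $z\in\Sigma$.

Let $p$ and $q$ be the gradients at $z$ of the pieces used at $x_0$ and $x_1$, respectively. Put $h=\omega(z)\ge\varepsilon$. For small $c$ we have $\|g_0-p\|\le Lc\varepsilon/\rho\le\kappa h$.

Suppose that $k<N$ and that $g_0,\dots,g_k$ lie within $\kappa h$ of $p,q,p,\dots$. Lemma 3 gives $\|d_j\|\le C_0/h$ for $j\le k$. Also $\|g_j\|\ge\gamma/2$. By (8),

$$\sum_{j\le k}\|s_j\|\le\frac{4C_0}{\rho\gamma^2h}\,c\varepsilon^2\le C_1ch,\qquad C_1=\frac{4C_0}{\rho\gamma^2}. \tag{20}$$

If $g_k$ and $g_{k+1}$ came from the same piece, (9) would give

$$(1-\sigma)\gamma^2/4\le L\|s_k\|\,\|d_k\|\le LC_0C_1c,$$

which is false for small $c$. So the piece changes again. By (20), $g_{k+1}$ lies within $LC_1ch\le\kappa h$ of the next term of $p,q,p,\dots$.

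By induction, Lemma 3 applies to $g_0,\dots,g_N$. It gives $N\le C_0\log(2G/\varepsilon)$, which is a contradiction because $\varepsilon\le G$. □

**Theorem 5.** *Suppose that (A1)–(A3) hold and that $\nu<2$. Let $c$ and $C$ be the constants of Lemma 4, which do not depend on $n$. Every run has the following properties.*

*(i) Let $0<\varepsilon\le G$, and let all cycles have length $N=\lceil C\log(2G/\varepsilon)\rceil$. Then some segment $[x_k,x_{k+1}]$ with*

$$k\le N\,\frac{f(x_0)-\min f}{c\varepsilon^2}$$

*contains an $\varepsilon$-stationary point.*

*(ii) Let $f$ be strongly convex, and let the $j$th cycle have length $j$. Then $f(x_k)-\min f\le C'e^{-c'\sqrt k}$ for some $c',C'>0$ and all $k$.*

*Proof.* (i) By Lemma 4, each cycle whose first segment contains no $\varepsilon$-stationary point decreases $f$ by at least $c\varepsilon^2$. There are at most $(f(x_0)-\min f)/(c\varepsilon^2)$ such cycles.

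(ii) Let $m$ be the modulus of strong convexity. Put $k=k_j$ and $E_j=f(x_k)-\min f$. Suppose that the first step of the cycle decreases $f$ by less than $\rho E_j/2$. By convexity and (8), every $z\in[x_k,x_{k+1}]$ then satisfies

$$f(z)-\min f\ge E_j-\alpha_k\|g_k\|^2\ge E_j/2.$$

Hence $\omega(z)^2\ge2m(f(z)-\min f)\ge mE_j$.

Choose $\lambda\in(0,1)$ with $1-\lambda\le\min\{\rho/2,cm\}$ and $C\log(1/\lambda)\le1$. If $j$ is large and $E_j\ge\lambda^j$, then $j\ge C\log(2G/\sqrt{mE_j})$. In that case either the first step or Lemma 4 gives $E_{j+1}\le\lambda E_j$.

So $E_{j+1}\le\max\{\lambda E_j,\lambda^j\}$ for all large $j$, and $E_j=O(\lambda^j)$. The claim follows because $k_j=j(j-1)/2$ and $f(x_k)$ is decreasing. □

Part (i) refers to segments because, near a stationary point on the ridge, (A3) keeps $\omega$ large at all points off the ridge. The cycle lengths in part (ii) require no knowledge of $f$.

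## 5. Counterexamples

We first show that the condition $\nu\le2$ is necessary, and that bounded cycle lengths do not suffice for any parameters. The function is a strongly convex version of the model of Asl and Overton. The idea of bounding the total step size through (8) is also theirs [9].

**Theorem 6.** *Let $0<\rho<\sigma<1$. Suppose that either*

*(a) $\nu>2$, with arbitrary restarts or none, or*

*(b) $\nu$ is arbitrary and a restart occurs at least once every $N$ iterations.*

*Then there is $h>0$ such that every run on*

$$f(x)=|x^{(1)}|+hx^{(2)}+\tfrac12\|x\|^2,\qquad x\in\mathbb R^2, \tag{21}$$

*with $\|x_0\|\le\rho h/40$ stays in the disk $\|x\|\le h/2$ and converges. On this disk $\omega\ge h/2$. In case (b) one can take $h\ge e^{-C''N}$, where $C''$ depends only on $\eta,\mu,\rho,\sigma$.*

*Proof.* Fix $\bar\beta>2/\nu$, with $\bar\beta<1$ in case (a). Put

$$B=(2+2/\nu)\sum_i\bar\beta^{\,i},$$

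where the sum is over $i\ge0$ in case (a) and over $0\le i<N$ in case (b). Let $h=\delta/B$, where $\delta>0$ is small in terms of $\eta,\mu,\rho,\sigma$. This gives the stated lower bound on $h$.

Put $r=\rho h/40$ and $A_k=\sum_{j<k}\alpha_j$. We prove by induction that

$$\|x_k\|\le h/2,\qquad A_k\le h/5,\qquad |d_k^{(2)}|\le Bh. \tag{22}$$

This holds for $k=0$. Suppose that it holds up to $k$. For $j\le k$ we have $g_j=(\pm1,0)+O(\delta)$, and (7) gives $d_j=-g_j+O(\delta)$. Thus $\|g_j\|^2\ge\frac12$ and $\|d_j\|\le2$.

By (8) and the inequality $f(x)\ge hx^{(2)}$,

$$\frac\rho2A_{k+1}\le f(x_0)-hx_{k+1}^{(2)}\le2r+Bh^2A_{k+1}.$$

Since $Bh^2\le\rho/4$, we obtain $A_{k+1}\le8r/\rho=h/5$. Hence $\|x_{k+1}\|\le r+2h/5\le h/2$.

If $g_k$ and $g_{k+1}$ came from the same piece, then $y_k^Td_k=\alpha_k\|d_k\|^2\le h$, contrary to (9). Hence $g_{k+1}=-g_k+O(\delta)$, and

$$\beta_{k+1}=\frac2\nu+O(\delta)\in(0,\bar\beta],\qquad \theta_{k+1}=\frac1\nu+O(\delta)\in\Bigl(0,\frac2\nu\Bigr].$$

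Also $|g_{k+1}^{(2)}|\le2h$ and $|y_k^{(2)}|\le h$. Therefore

$$|d_{k+1}^{(2)}|\le(2+2/\nu)h+\bar\beta\,|d_k^{(2)}|,$$

while $|d^{(2)}|\le2h$ at a restart. Iterating back to the latest restart gives $|d_{k+1}^{(2)}|\le Bh$, which proves (22).

The path has length at most $2h/5$, so the run converges. On the disk, the second component of every subgradient is $h+x^{(2)}\ge h/2$. □

Every pair with $\eta\ge1$ and $\mu>\eta$ falls under case (a). Since $\beta_k>0$ throughout, the truncation $\max\{\beta_k,0\}$ used in [6] changes nothing here. There is no conflict with the statements of [6], which concern smooth functions.

The functions (21) satisfy (A2) and (A3) with $L=\gamma=1$ and $G=2$. Case (b) therefore shows that the order $\log(1/\varepsilon)$ of the cycle length in Theorem 5(i) cannot be reduced.

The last example shows that restarts are needed below the threshold.

**Theorem 7.** *Let $\nu<2$ and $0<\rho<\sigma<1$. On $f(x)=|x^{(1)}|+\frac12(x^{(2)})^2$ there is a run without restarts that converges to a nonoptimal point.*

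*Proof.* Put $b=\sqrt{1-\rho}$ and $x_0=(1,b)$. For a small $\zeta>0$ we prescribe $\xi_k=\zeta^{k^2}$ and write

$$x_k=\bigl((-1)^k\xi_k,\,-a_k\bigr),\qquad d_k=\bigl((-1)^{k+1}v_k,\,-u_k\bigr).$$

Then $g_k=((-1)^k,-a_k)$, $a_0=-b$, and $u_0=b$. Substitution in the update of $x_k$ and in (6) and (7) gives

$$v_k=1+a_k^2+a_ku_k,\qquad \alpha_k=\frac{\xi_k+\xi_{k+1}}{v_k},\qquad a_{k+1}=a_k+\alpha_ku_k,$$

$$g_{k+1}^Td_k=v_k+a_{k+1}u_k,\qquad u_{k+1}=-a_{k+1}+\frac{(2-\xi_k-\xi_{k+1})u_k}{D_{k+1}}. \tag{23}$$

Since $\nu<2$, we can fix $\delta\in(0,1)$ so that the increasing function

$$\psi(u)=-\delta+\frac{(2-\delta)u}{\nu(1+\delta^2)+2\mu\delta u},\qquad u\ge0,$$

satisfies $\psi(b/4)\ge b/4$. Put $R=2/\eta>1$. We claim that, for small $\zeta$,

$$0<a_k\le\delta,\qquad b/4\le u_k\le R^k\qquad(k\ge1). \tag{24}$$

For $k=1$ we have $v_0=1$ and $a_1=\zeta b$. As $\zeta\to0$, $u_1$ tends to $b/(\nu+\eta b^2)$, which lies in $(b/4,R)$.

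Suppose that (24) holds up to $k$. For $1\le j\le k$ we have $1\le v_j\le3R^j$ and $0<\alpha_j\le2\zeta^{j^2}$. Thus, for $\zeta$ small independently of $k$,

$$0<a_{k+1}\le\zeta b+2\sum_{j\ge1}\zeta^{j^2}R^j\le\delta,\qquad \xi_k+\xi_{k+1}\le\delta.$$

Moreover $\eta\le D_{k+1}\le\nu(1+\delta^2)+2\mu\delta u_k$. By (23), $\psi(u_k)\le u_{k+1}\le Ru_k$. This proves (24).

It remains to check the line search. The second condition in (4) holds because $g_{k+1}^Td_k>0$. Also

$$f(x_k)-f(x_{k+1})=\alpha_k\|g_k\|^2-2\xi_{k+1}-\tfrac12\alpha_k^2u_k^2.$$

As $\|g_k\|\ge1$, the first condition follows from

$$\frac{2\xi_{k+1}}{\alpha_k}+\frac{\alpha_ku_k^2}2\le1-\rho.$$

For $k=0$ the left side tends to $(1-\rho)/2$ as $\zeta\to0$. For $k\ge1$ it is at most $6R^k\zeta^{2k+1}+R^{2k}\zeta^{k^2}$, which tends to zero with $\zeta$ uniformly in $k$.

Finally, $(a_k)$ increases to a limit $a_\infty>0$. Hence $x_k\to(0,-a_\infty)$, whereas the only minimizer is the origin. □

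## 6. Conclusion

With restart cycles whose lengths tend to infinity, the direction (6) approaches stationarity on every function satisfying (A1), for every run of Wolfe steps, if and only if $\eta+\mu\le2$. For $\eta+\mu<2$ and under (A2) and (A3), the iteration bound is within a logarithmic factor of the usual $O(\varepsilon^{-2})$ bound for steepest descent on smooth functions. The parameter region of [6] lies entirely above the threshold and touches it only at the excluded corner $(1,1)$. For problems with a kink, these results favor $\eta=1$ and $0\le\mu<1$, together with restarts.

We have not treated points where three or more pieces meet, or the unrestarted method on nonlinear pieces when $\eta+\mu=2$. Our bounds count iterations and do not include the trial points of the line search.

## References

[1] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

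[2] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[3] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 3, no. 16, pp. 35–43, 1969.

[4] B. T. Polyak, "The conjugate gradient method in extremal problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 4, pp. 94–112, 1969.

[5] L. Zhang, W. Zhou, and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence," *IMA Journal of Numerical Analysis*, vol. 26, no. 4, pp. 629–640, 2006.

[6] B. Baluch, Z. Salleh, A. Alhawarat, and U. A. M. Roslan, "A new modified three-term conjugate gradient method with sufficient descent property and its global convergence," *Journal of Mathematics*, vol. 2017, Article ID 2715854, 2017.

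[7] Z. Wei, G. Li, and L. Qi, "New nonlinear conjugate gradient formulas for large-scale unconstrained optimization problems," *Applied Mathematics and Computation*, vol. 179, no. 2, pp. 407–430, 2006.

[8] A. S. Lewis and M. L. Overton, "Nonsmooth optimization via quasi-Newton methods," *Mathematical Programming*, vol. 141, pp. 135–163, 2013.

[9] A. Asl and M. L. Overton, "Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions," *Optimization Methods and Software*, vol. 35, no. 2, pp. 223–242, 2020.

[10] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," *IMA Journal of Numerical Analysis*, vol. 41, no. 1, pp. 1–27, 2021.

[11] Y. Xie and A. Wächter, "On the convergence of BFGS on a class of piecewise linear non-smooth functions," arXiv:1712.08571, 2017.

[12] J. Guo and A. S. Lewis, "Nonsmooth variants of Powell's BFGS convergence theorem," *SIAM Journal on Optimization*, vol. 28, no. 2, pp. 1301–1311, 2018.

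[13] Y. Xie, "BFGS on convex nonsmooth functions: convergence and failure," arXiv:2611.39599, 2026.

[14] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study*, vol. 3, pp. 145–173, 1975.

[15] D. Davis and L. Jiang, "A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth," arXiv:2205.00064, 2022.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, USA, 1983.
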